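# A Projection Proof of the Representer Theorem for Large-Margin Classification in Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Der and Lee proved that in a uniformly smooth, uniformly convex Banach space, the normal vector of the maximum-margin hyperplane is a linear combination of the training points. We prove this in one paragraph, by projecting the normal vector onto the span of the data. The argument does not use the dual space, the Hahn–Banach theorem, Riesz representation, reflexivity or Lagrange multipliers, and it works in every smooth, strictly convex semi-inner-product space. A second short computation recovers existence, uniqueness and the convex program for the coefficients.

## 1 Introduction

In a Hilbert space the Representer Theorem has a very short proof [11]. Project the optimal vector orthogonally onto the span of the data. Its inner products with the data do not change, and by Pythagoras its norm drops unless it was in the span already.

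Der and Lee [4] posed the hard-margin problem in Banach spaces, using the semi-inner-product (s.i.p.) of Lumer [8] and Giles [5]. Their main result [4, Theorem 6] is a Representer Theorem for uniformly smooth, uniformly convex spaces. The projection argument appears to break down there, because the unknown vector occupies the non-linear argument of the s.i.p. They therefore move to the dual space by a generalized Riesz theorem, derive a multiplier rule from reflexivity and a separation theorem, and translate the result back.

The other proofs known to us also go through duality. One line of work characterizes a minimal-norm interpolant by means of annihilators [10, 13, 14]; see also the earlier paper [9]. Another identifies the best margin with half the distance between the convex hulls of the two classes [2, 6, 15]. The shortest general argument we know is Unser's [12], which he traces to de Boor. It restricts the optimal functional to the span of the data and extends it again by Hahn–Banach.

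Can the projection argument be saved? It can, if we expand the square *before* leaving Hilbert space, and minimize $\|w\|^2-2\langle w,v\rangle+\|v\|^2$ over $v$ in place of $\|w-v\|^2$. This expression is the Bregman distance [3] of the squared norm, and its minimizer is Alber's generalized projection [1]; see [7] for the history, which includes earlier work of Zarantonello. The properties of it that we need are standard, and we prove them all. Our contribution is the observation that they settle the theorem of [4] directly in the data domain.

Section 2 gives the definitions and the only lemma. Section 3.1 proves the Representer Theorem. Section 3.2, which is not needed for that proof, recovers the accompanying results of [4] on the linear classifier. Section 4 compares the argument with its predecessors.

## 2 Semi-Inner-Product Spaces

**Definition 1.** *A semi-inner-product on a real normed space $\mathcal X$ is a real function $\langle x,y\rangle$ on $\mathcal X\times\mathcal X$ such that*

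1. *(Linearity) $\langle x,y\rangle$ is linear in $y$;*
2. *(Norm) $\langle x,x\rangle=\|x\|^2$;*
3. *(Cauchy–Schwarz) $\langle x,y\rangle\le\|x\|\,\|y\|$.*

The order of the arguments is that of [4]. Homogeneity in $x$ is also assumed there, but we shall not need it.

The space is *smooth* if $t\mapsto\|x+th\|^2$ is differentiable at $t=0$ for all $x,h$. It is *strictly convex* if $\|x+y\|<2r$ whenever $x\ne y$ and $\|x\|=\|y\|=r$.

These are the hypotheses of [4] with the uniformity dropped. Uniform convexity is a quantitative form of the last inequality. Uniform smoothness requires $\|x+th\|+\|x-th\|-2=o(t)$ uniformly over unit vectors $x,h$, so in particular the two one-sided derivatives of the convex function $t\mapsto\|x+th\|$ agree at $0$.

From now on $\mathcal X$ is a smooth, strictly convex normed space with an s.i.p. It need not be complete. Define

$$D(w,v)=\|w\|^2-2\langle w,v\rangle+\|v\|^2 .$$

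By Cauchy–Schwarz,

$$D(w,v)\ \ge\ (\|w\|-\|v\|)^2\ \ge\ 0. \tag{1}$$

Both parts of the following lemma are classical (cf. [1, 5]).

**Lemma 1.** *For all $v,w,h\in\mathcal X$:*

i) $\frac{d}{dt}\|v+th\|^2\big|_{t=0}=2\langle v,h\rangle$;

ii) *if $D(w,v)\le 0$, then $w=v$.*

*Proof.* (i) The function $D(v,v+th)=\|v+th\|^2-2t\langle v,h\rangle-\|v\|^2$ is non-negative and vanishes at $t=0$, so its derivative there is zero.

(ii) By (1), $w$ and $v$ have the same norm $r$, and $\langle w,v\rangle=r^2$. Hence $2r^2=\langle w,w+v\rangle\le r\|w+v\|$. Either $r=0$ or $\|w+v\|\ge2r$, and in both cases $w=v$. ∎

**Example.** On $L^p(\Omega,\mu)$ with $1<p<\infty$, the s.i.p. is $\langle x,y\rangle=\|x\|_p^{2-p}\int x^{\langle p-1\rangle}y\,d\mu$ for $x\neq0$, where $a^{\langle s\rangle}=|a|^s\operatorname{sgn}a$. For $p=2$ we get $D(w,v)=\|w-v\|^2$.

## 3 Hard-Margin Binary Classification

Fix points $x_1,\dots,x_m\in\mathcal X$ with labels $y_i=\pm1$. The maximum-margin classifier is $\operatorname{sgn}(\langle w,x\rangle+b)$, where $(w,b)$ solves the following program, problem (5) of [4].

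**Data Domain Program**

$$\min_{w\in\mathcal X,\ b\in\mathbb R}\|w\|\qquad\text{s.t.}\quad y_i(\langle w,x_i\rangle+b)\ge1,\quad i=1,\dots,m. \tag{2}$$

### 3.1 Form of the Solution: The Representer Theorem

**Theorem 1.** *(Representer Theorem) If $(w,b)$ solves (2), then $w=\sum_{i=1}^m\alpha_ix_i$ for some $\alpha_i\in\mathbb R$.*

*Proof.* Let $V=\operatorname{span}\{x_1,\dots,x_m\}$. The function $D(w,\cdot)$ is continuous and, by (1), tends to infinity at infinity. It therefore has a minimizer $v$ on the finite-dimensional space $V$. Differentiating at $v$ by Lemma 1(i) gives

$$\langle v,h\rangle=\langle w,h\rangle\qquad\text{for all }h\in V. \tag{3}$$

Taking $h=x_i$ shows that $(v,b)$ is feasible for (2), so $\|w\|\le\|v\|$. Taking $h=v$ then shows that

$$D(w,v)=\|w\|^2-\|v\|^2\le0 .$$

By Lemma 1(ii), $w=v\in V$. ∎

**Remark.** The identity $\|w\|^2=\|v\|^2+D(w,v)$ plays the part of Pythagoras' theorem. The form of the constraints played no role. The same proof applies to any minimizer, with finite value, of $E(\langle w,x_1\rangle,\dots,\langle w,x_m\rangle,b)+\psi(\|w\|)$, where the loss $E$ is arbitrary and $\psi$ is strictly increasing. This includes soft margins.

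### 3.2 Existence, Uniqueness and the Lagrange Dual

Der and Lee also show that the solution exists, is unique, and has coefficients given by a convex program. We obtain these facts from Lemma 1 by solving that program first. Up to scaling, this is the nearest-point construction of [2, 6, 15], with the s.i.p. supplying the separating functional.

Assume that both labels occur; otherwise the optimal vector is trivially $w=0$. Assume also, as in [4], that some continuous linear functional and offset strictly separate the classes. After rescaling, this says that the first program below is feasible. The two programs are problems (6) and (18) of [4].

**Dual Domain Program**

$$\min_{f\in\mathcal X^*,\ b\in\mathbb R}\|f\|\qquad\text{s.t.}\quad y_i(f(x_i)+b)\ge1,\quad i=1,\dots,m. \tag{4}$$

**Lagrange Dual Program**

$$\max_{\lambda\in\mathbb R^m}\ s_\lambda-\tfrac12\|v_\lambda\|^2\qquad\text{s.t.}\quad\lambda_i\ge0,\quad\sum_i\lambda_iy_i=0, \tag{5}$$

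where $s_\lambda=\sum_i\lambda_i$ and $v_\lambda=\sum_i\lambda_iy_ix_i$.

**Theorem 2.** *Program (5) has a maximizer. If $\lambda$ is any maximizer and $v=v_\lambda$, then $s_\lambda=\|v\|^2>0$, and:*

i) *the unique solution of (2) is $(v,b_\star)$, where $b_\star=y_k-\langle v,x_k\rangle$ for every $k$ with $\lambda_k>0$;*

ii) *the unique solution of (4) is $(\langle v,\cdot\rangle,b_\star)$.*

*Proof.* Whenever $(f,b)$ is feasible for (4) and $\lambda$ is feasible for (5),

$$f(v_\lambda)-s_\lambda=\sum_i\lambda_i\big[y_i(f(x_i)+b)-1\big]\ \ge\ 0. \tag{6}$$

Fix one such $f$, which is non-zero because both labels occur. Then $\|v_\lambda\|\ge s_\lambda/\|f\|$, so the objective of (5) tends to $-\infty$ as $s_\lambda\to\infty$. It therefore attains its maximum on the closed feasible cone.

Let $\lambda$ be a maximizer and $v=v_\lambda$. We stay feasible if we rescale $\lambda$, or if we add the same $t>0$ to two coordinates with opposite labels. Differentiating along these two moves gives

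$$s_\lambda=\|v\|^2,\qquad\langle v,x_i-x_j\rangle\ge2\quad\text{whenever }y_i=1,\ y_j=-1. \tag{7}$$

Thus $v\ne0$, and $(v,b_\star)$ is feasible for (2) with $b_\star=1-\min_{y_i=1}\langle v,x_i\rangle$.

(i) Let $(w,b)$ be feasible for (2), and take $f=\langle w,\cdot\rangle$ in (6). With (7) this gives $\langle w,v\rangle\ge\|v\|^2$, that is, $D(w,v)\le\|w\|^2-\|v\|^2$. By Lemma 1(ii), $\|w\|>\|v\|$ unless $w=v$. If $w=v$, the left side of (6) is zero, so every term of the sum is zero. Hence $b=y_k-\langle v,x_k\rangle$ whenever $\lambda_k>0$. Such a $k$ exists, so the offset is unique.

(ii) The pair $(\langle v,\cdot\rangle,b_\star)$ is feasible for (4), and its functional has norm $\|v\|$ by Definition 1. Let $(f,b)$ be feasible with $\|f\|\le\|v\|$. The function $x\mapsto\|v\|^2-2f(x)+\|x\|^2$ is then non-negative, and by (6) and (7) it is at most $0$ at $x=v$. So $v$ minimizes it, and Lemma 1(i) gives $f=\langle v,\cdot\rangle$. Part (i) now gives $b=b_\star$. ∎

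In particular, the coefficients in Theorem 1 may be taken to be $\alpha_i=\lambda_iy_i$ with $\lambda_i\ge0$, and they vanish at points off the margin. Substituting into the Example and absorbing a positive constant yields the $L^p$ form of the theorem.

**Corollary 1.** *In $L^p(\Omega,\mu)$, $1<p<\infty$, the optimal functional in (4) is integration against $\big(\sum_i\beta_ix_i\big)^{\langle p-1\rangle}$ for some $\beta_i\in\mathbb R$.*

## 4 Discussion

The whole proof of the Representer Theorem consists of inequality (1), Lemma 1 and the paragraph in Section 3.1. Beyond the definitions, it relies on two facts of calculus: a continuous coercive function on a finite-dimensional space has a minimum, and a derivative vanishes at an interior minimum.

The proof in [4] also uses Lemma 1(i). It needs in addition the Riesz theorem, the smoothness and s.i.p. of the dual space, the reflexivity of uniformly convex spaces, a separation theorem and a multiplier rule. The annihilator proofs avoid the multiplier rule. They still require a dual characterization of best approximation, the computation of a double annihilator, and the passage from (4) back to (2).

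The closest comparison is with [12]. To obtain Theorem 1 by that route, one finds a vector of $V$ at which the restricted functional attains its norm, which corresponds to our minimization. One must also match functionals with vectors in both directions, which takes the two halves of Lemma 1 or the Riesz theorem. On top of these steps come the Hahn–Banach extension and the comparison of norms in $V^*$ and $\mathcal X^*$. Equation (3) removes that last layer, because $\langle v,\cdot\rangle$ is already defined on all of $\mathcal X$ and $v$ is already a competitor in (2).

The duality proofs keep an advantage outside the setting of [4]: they describe optimal functionals even when the norm is neither smooth nor strictly convex [12, 13]. For the data-domain statement, however, strict convexity cannot be dropped. Suppose that $x\ne x'$ and $w=(x+x')/2$ all have norm $1$. The numbers $\langle w,x\rangle$ and $\langle w,x'\rangle$ are at most $1$ and average to $1$, so both equal $1$. For the two points $\pm x$ with labels $\pm1$, every feasible vector has norm at least $1$. Thus $(w,0)$ solves (2), although $w$ is not a multiple of $x$.
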